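# Bearing Estimation Guarantees via Cancellation Along Chords

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of the bias and variance theorem of Cevher, Boufounos, Baraniuk, Gilbert, and Strauss for far-field bearing estimation. In their model, $K$ plane waves of wavelength $\lambda$ arrive from a grid of $N$ equally spaced bearings at sensors placed independently and uniformly in a disk. We replace stationary phase by the integral of an exponential over an interval. The proof uses no special functions and discards no sensors. It gives the stated bounds with $2K$ sensors and disk radius $KN\lambda$, where the original assumes a radius above $K^2N\lambda$. We also examine the accompanying recovery claim. For sources of equal strength, $\mathcal O(K\log N)$ sensors identify the bearings with high probability. With $\mathcal O(K)$ sensors and all constants independent of $N$, we show that the Bearing Pursuit algorithm can fail with probability close to one.

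**Categories and Subject Descriptors**

G.1.2 [**Approximation**]: Nonlinear approximation; G.3 [**Probability and Statistics**]: Probabilistic algorithms

**General Terms**

Theory, Algorithms.

**Keywords**

Bearing estimation, incoherence, random arrays, sparse approximation.

## 1. INTRODUCTION

A cluster of sensors can estimate the bearings of distant sources by correlating its measurements with the response expected from each candidate direction. Cevher et al. [2] analyze this estimate for sensors scattered in a disk. Their Theorem 1 bounds its bias and variance using a number of sensors proportional to the number of sources.

Unfortunately, the proof rests on an oscillatory integral estimate that is weakest near the center of the disk. It therefore needs both the method of stationary phase and a rejection step that removes the inner sensors.

This paper shows that a different order of integration makes both unnecessary. In particular, we show that (*i*) the incoherence of the dictionary follows from integrating an exponential along a chord, and (*ii*) the full theorem then holds on the whole disk, with explicit constants and a smaller radius.

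We state the model and the theorem in Sect. 2 and compare the available arguments in Sect. 3. **The complete proof is Appendix A**, which uses nothing beyond Fubini's theorem and the Cauchy–Schwarz inequality.

We discuss the recovery corollary of [2] in Sect. 4. That claim is false with constants independent of the grid size, and we replace it by a guarantee that depends on the grid size and on the dynamic range of the sources. Appendix B proves these supplementary results, on which the main proof does not depend.

**Prior Work.** We know of no other published proof of the theorem. The shortest route to it that we can assemble from the literature goes through Ochiai et al. [6], who express the mean response of a random disk array by a Bessel function. Their formula and standard Bessel estimates imply an incoherence bound of at least the order of ours, so our contribution is the simplicity of the argument. In [3], related coherence bounds are derived for inverse scattering. Slicing a convex set to bound its Fourier transform is classical; see the account of Podkorytov's lemma in [1]. We claim no novelty for Lemma 1 as a fact of Fourier analysis, and our passage from incoherence to moments condenses the one in [2]. In Appendix B, we use Gallagher's Plancherel argument [4], the thresholding analysis of Kunis and Rauhut [5], and Weyl's equidistribution criterion. We also borrow from Tropp and Gilbert [7] the idea of comparing a greedy run with a run on a smaller dictionary.

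## 2. BEARING ESTIMATION BACKGROUND

### 2.1 Sensor Model and Notation

Let $N\ge2$ and $1\le K\le N$. The candidate directions are $u_j=(\cos\frac{2\pi j}{N},\sin\frac{2\pi j}{N})$ for $j=1,\dots,N$. They satisfy

$$\|u_j-u_\ell\|\ge 2\sin(\pi/N)\ge 4/N,\qquad j\ne\ell. \tag{1}$$

The sensor positions $s_1,\dots,s_Q$ are independent and uniform in the disk $D$ of radius $R_1$ about the origin. In Cartesian coordinates, the dictionary of [2, Sect. 8.1] is

$$\Psi_{p,j}=e^{2\pi i\,s_p\cdot u_j/\lambda}. \tag{2}$$

A fixed vector $\theta\in\mathbb C^N$ holds the source amplitudes. It is $K$-sparse if it has at most $K$ nonzero entries. The measurements are $y=\Psi\theta$, and the estimate is

$$\widetilde\theta=\frac1Q\Psi^*y=\frac1Q\Psi^*\Psi\theta. \tag{3}$$

The factor $1/Q$ is implicit in [2], whose proof averages over the sensors. For a complex random variable, $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$.

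### 2.2 The Moment Guarantee

Theorem 1 of [2] asserts that, for $K$-sparse $\theta$ and $\mathcal O(K)$ sensors, every entry of the estimate satisfies

$$\big|\mathbb E\widetilde\theta_j-\theta_j\big|\le\frac1K\|\theta\|_1,
\qquad
\operatorname{Var}\widetilde\theta_j\le\frac1K\|\theta\|_2^2. \tag{4}$$

Its standing assumptions are $R_1>K^2N\lambda$ and a source range $R_2>KNR_1$. The range does not enter the dictionary (2), so we need no condition on it. We prove (4) whenever $R_1\ge KN\lambda$ and $Q\ge2K$ (Theorem 1). With the same radius and $Q\ge8K$, the sparsity assumption can also be dropped (Proposition 1).

## 3. INCOHERENCE VIA CHORDS

The expected correlation between two columns of $\Psi$ is the average over $D$ of a plane wave $e^{2\pi i\,\xi\cdot s}$. The difficulty of bounding this average depends on how we slice the disk.

**Circles.** This is the choice in [2]. On each circle the phase is a cosine, with two stationary points. Stationary phase gives square-root decay, which accounts for the factor $K^2$ in the radius. The estimate degenerates on small circles, so these are discarded.

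**Chords perpendicular to $\xi$.** This is, in effect, the choice in [6]. The wave is constant on each chord, so the inner integral gives no cancellation. The outer integral is the Fourier transform of a semicircle density. One identifies it as $2J_1(t)/t$ with $t=2\pi R_1\|\xi\|$, and then bounds the Bessel function $J_1$.

**Chords parallel to $\xi$.** This is our choice. The phase is linear on each chord, so complete periods cancel and the inner integral is bounded regardless of the chord's length. The outer integral needs only the triangle inequality.

## 4. FROM MOMENTS TO BEARINGS

Bearing Pursuit [2] applies the estimate (3) repeatedly, as shown in Fig. 1. The operator $H_T$ keeps the $T$ entries of largest modulus and sets the rest to zero. We break ties by a uniformly random ordering of the grid, drawn once and independently of the sensors.

```
Inputs:  dictionary Ψ, data y, list size T, number of passes L
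r = 0
Repeat L times {
    z = H_T( Ψ*(y − Ψr) / Q )
    r = H_T( r + z )   }
Output:  support of r
```

**Figure 1: Bearing Pursuit, with the averaging and the residual made explicit.**

Corollary 11.1 of [2], whose proof is only sketched, claims that the bearings are identified with $Q=\mathcal O(K)$, $T=\mathcal O(K)$, and $L=\mathcal O(\log K)$. However, (4) controls one entry at a time, while the algorithm compares all $N$ entries.

This gap cannot be closed with constants independent of $N$. For three unit sources and any fixed $Q$, $T$, and $L$, there are grids and admissible radii for which the algorithm misses every source with probability close to one (Proposition 2).

A logarithmic factor restores recovery when the amplitudes are comparable. If the nonzero amplitudes have moduli in $[\eta,1]$ and $R_1\ge KN\lambda/\eta$, then one pass with $\mathcal O(K\eta^{-2}\log N)$ sensors succeeds with high probability (Corollary 1). The case $\eta=1$ includes the 0/1 selector vectors of [2, Sect. 5.2].

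## 5. CONCLUSIONS

In this paper, we have proved the bias and variance theorem of [2] by integrating in the direction in which the phase varies. This removes stationary phase and rejection sampling without introducing Bessel functions. The moment bounds need only $2K$ sensors, whereas identifying the bearings by Bearing Pursuit requires some dependence on the size of the grid.

## Appendix A: Proof of the Moment Guarantee

**LEMMA 1.** *If $s$ is uniform in $D$ and $\xi\in\mathbb R^2$ is nonzero, then*

$$\big|\mathbb E\,e^{2\pi i\,\xi\cdot s}\big|\le\frac{2}{\pi^2R_1\|\xi\|}.$$

PROOF. Rotate the axes so that $\xi=(\omega,0)$ with $\omega=\|\xi\|$. On any horizontal chord $a\le x\le b$,

$$\left|\int_a^b e^{2\pi i\omega x}\,dx\right|
=\frac{|e^{2\pi i\omega b}-e^{2\pi i\omega a}|}{2\pi\omega}\le\frac1{\pi\omega}.$$

Integrate over the heights of the chords, which fill an interval of length $2R_1$, and divide by the area $\pi R_1^2$. $\square$

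**THEOREM 1.** *If $R_1\ge KN\lambda$ and $Q\ge2K$, then for every $K$-sparse $\theta\in\mathbb C^N$ and every $j$, the estimate (3) satisfies*

$$\big|\mathbb E\widetilde\theta_j-\theta_j\big|\le\frac1K\|\theta\|_1,
\qquad
\operatorname{Var}\widetilde\theta_j\le\frac1K\|\theta\|_2^2.$$

PROOF. Let $G_{\ell m}=\mathbb E(\overline{\Psi}_{p,\ell}\Psi_{p,m})$, so that $G_{\ell\ell}=1$. For $\ell\ne m$, Lemma 1 with $\xi=(u_m-u_\ell)/\lambda$ and the separation (1) give

$$|G_{\ell m}|\le\mu:=\frac{N\lambda}{2\pi^2R_1}\le\frac1K.$$

The estimate $\widetilde\theta_j$ is the average of the $Q$ i.i.d. variables $X_p=\overline{\Psi}_{p,j}\,y_p$. Since $|X_p|=|y_p|$ and $\|\theta\|_1^2\le K\|\theta\|_2^2$, we have

$$|\mathbb EX_p-\theta_j|=\Big|\sum_{\ell\ne j}G_{j\ell}\theta_\ell\Big|\le\mu\|\theta\|_1, \tag{5}$$

$$\mathbb E|X_p|^2=\sum_{\ell,m}\overline\theta_\ell\, G_{\ell m}\theta_m\le\|\theta\|_2^2+\mu\|\theta\|_1^2\le2\|\theta\|_2^2. \tag{6}$$

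Averaging preserves the mean and divides the variance by $Q\ge2K$. $\square$

## Appendix B: Supplementary Results

We first remove the sparsity assumption, using Gallagher's argument [4] in the plane.

**PROPOSITION 1.** *If $R_1\ge KN\lambda$ and $Q\ge8K$, then (4) holds for every $\theta\in\mathbb C^N$.*

PROOF. The bound (5) did not use sparsity, so it suffices to show that $\mathbb E|y_p|^2\le8\|\theta\|_2^2$. Write $y_p=f(s_p)$, where $f(s)=\sum_\ell\theta_\ell e^{2\pi i\,s\cdot u_\ell/\lambda}$.

Let $B_\ell$ be the axis-parallel square of side $h=1/(2R_1)$ centered at $u_\ell/\lambda$. By (1), the centers are at least $8h$ apart, so the squares are disjoint. Thus $g=\sum_\ell\theta_\ell\mathbf 1_{B_\ell}$ has $\int|g|^2=h^2\|\theta\|_2^2$. Its Fourier transform at $s=(x,x')$ is

$$\int g(\xi)e^{2\pi i\,s\cdot\xi}\,d\xi=h^2f(s)\,\frac{\sin\pi hx}{\pi hx}\,\frac{\sin\pi hx'}{\pi hx'}.$$

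Both quotients are at least $2/\pi$ on $D$. Plancherel's theorem therefore gives $h^4(2/\pi)^4\int_D|f|^2\le h^2\|\theta\|_2^2$. Hence

$$\mathbb E|y_p|^2=\frac1{\pi R_1^2}\int_D|f|^2\le\frac{\pi^3}{4}\|\theta\|_2^2\le8\|\theta\|_2^2.\qquad\square$$

Next, we control all entries at once, following [5, Theorem 2.3]. We use Bernstein's inequality [5, Theorem 3.1]: if $Y_1,\dots,Y_Q$ are independent, real, and centered, with $\mathbb EY_p^2\le v$ and $|Y_p|\le b$, then for $t>0$,

$$\mathbb P\Big(\Big|\frac1Q\sum_pY_p\Big|\ge t\Big)\le2\exp\Big(-\frac{Qt^2}{2v+2bt/3}\Big).$$

**COROLLARY 1.** *Let $0<\eta\le1$ and $0<\epsilon<1$. Fix $\theta$ with exactly $K$ nonzero entries, all with moduli in $[\eta,1]$. Suppose that*

$$R_1\ge KN\lambda/\eta,\qquad Q\ge80K\eta^{-2}\log(4N/\epsilon).$$

*Then Bearing Pursuit with $T=K$ and $L=1$ returns the support of $\theta$ with probability at least $1-\epsilon$.*

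PROOF. By (5), each $\widetilde\theta_j$ has bias at most $\mu K\le\eta/(2\pi^2)$. Also $|X_p|\le K$, and $\mathbb E|X_p|^2\le2K$ by (6). Apply Bernstein's inequality to the real and imaginary parts of $X_p-\mathbb EX_p$, with $v=b=2K$ and $t=\eta/4$, and take a union bound over $j$. Outside an event of probability at most $4Ne^{-Q\eta^2/(80K)}\le\epsilon$,

$$\max_j|\widetilde\theta_j-\theta_j|\le\frac{\eta}{2\pi^2}+\frac{\sqrt2\,\eta}{4}<\frac\eta2.$$

In that case, $|\widetilde\theta_j|>\eta/2$ exactly on the support of $\theta$. $\square$

Finally, we show that the dependence on $N$ cannot be removed from all the parameters. The radius below may be arbitrarily large, so the example meets the assumptions of [2].

**PROPOSITION 2.** *Fix positive integers $Q,T,L$ and $\epsilon>0$. Let $\theta=(1,1,1,0,\dots,0)$. If $N$ is a sufficiently large power of two, and $R_1/\lambda$ is sufficiently large given $N$, then the output of Bearing Pursuit contains a source with probability less than $\epsilon$.*

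PROOF. Write $N=2n$, and let $a_\ell$ be the $\ell$-th column of $\Psi$. Since $u_{\ell+n}=-u_\ell$, the columns form $n$ conjugate pairs $\{a_\ell,\overline a_\ell\}$. The data are $y=a_1+a_2+a_3$. Let $\mathbb T$ denote the unit circle in $\mathbb C$.

*Reduction to independent columns.* Since $n$ is a power of two, $x^n+1$ is irreducible over the rationals, so $u_1,\dots,u_n$ are rationally independent. For each nonzero $m\in\mathbb Z^n$, Lemma 1 with $\xi=\sum_\ell m_\ell u_\ell/\lambda$ gives

$$\mathbb E\prod_{\ell=1}^n\Psi_{p,\ell}^{\,m_\ell}\to0\qquad\text{as }R_1/\lambda\to\infty.$$

By Weyl's criterion and the independence of the rows, $(a_1,\dots,a_n)$ converges in distribution to $n$ independent uniform points of $\mathbb T^Q$.

For each tie-breaking order, the output is determined by the signs of finitely many real trigonometric polynomials in the phases of these entries. Each polynomial either vanishes identically or has a zero set of measure zero. The event that the output contains a source therefore has a null boundary, and its probability converges. It thus suffices to treat independent uniform $a_1,\dots,a_n$.

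*Reduction to one true pair.* Say that a run *picks* a pair if one of its two indices lies in the support of $z$ in some pass. For $k\in\{1,2,3\}$, run the algorithm on the same $y$ using only the pairs $k,4,5,\dots,n$. Let $A_k$ be the event that this reduced run picks pair $k$.

If the full run outputs a source, consider the first pass in which it picks some pair $k\le3$. Before that pass, the full run and the $k$-th reduced run have the same iterates. In that pass, the reduced run also picks pair $k$, since deleting columns only removes competitors. Hence $A_1\cup A_2\cup A_3$ occurs.

*Symmetry.* Suppose first that $a_k$ were replaced by a fresh uniform vector, with $y$ left unchanged. The $n-2$ pairs of the reduced run would then be exchangeable given $y$. At most $TL$ pairs are picked, so $A_k$ would have probability at most $TL/(n-2)$.

We now compare this with the true law. The sum of two independent uniform points of $\mathbb T$ has a density on $\mathbb C$. Since $y-a_k$ is independent of $a_k$, the pair $(a_k,y)$ has a density on $\mathbb T^Q\times\mathbb C^Q$. Its law therefore has a density $w$ with respect to the product of its marginals, and $w$ depends only on $Q$. Moreover, $(a_k,y)$ is independent of $a_4,\dots,a_n$ and of the tie-breaking order. For every $M>0$, it follows that

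$$\mathbb P(A_k)\le\mathbb P\big(w(a_k,y)>M\big)+\frac{MTL}{n-2}.$$

Choose $M$ so that the first term is below $\epsilon/6$, and then $n$ so that the second is below $\epsilon/6$. Summing over $k=1,2,3$ completes the proof. $\square$

The same proof applies if the factor $1/Q$ is omitted or if $y$ is overwritten by the residual after each pass, as in a literal reading of the pseudocode in [2].
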